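# Noisy Matrix Recovery in Any Basis: Instability of Convex Relaxation and Stable Recovery via Dual Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gross proved that nuclear norm minimization recovers an $n\times n$ matrix of rank $r$ from about $nr\log^2 n$ random coefficients in any incoherent basis. Suppose that each coefficient is observed with probability $p$, in noise of size $\sigma$. The oracle error $\sigma\sqrt{nr/p}$ is then known to be attainable only for special bases, notably the entry basis of matrix completion. This paper treats general bases.

We show that the worst-case error of convex relaxation has exact order $\sigma r\sqrt n/p$, which is $\sqrt{r/p}$ times the oracle error. The lower bound holds under Gaussian noise, for all regularization parameters at once, in a basis that differs from the entry basis by one small plane rotation. With the usual tuning, a polynomial loss occurs even at rank one.

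We then give a polynomial-time estimator with error $O(r\sigma\sqrt{n/p})$ in every incoherent basis, at essentially Gross's sample size. It needs no assumption on the condition number or the noise level, and it tolerates approximate low rank. It attains the oracle error for bounded rank, and for any rank if no singular value lies in a window just above the noise level. The idea is to estimate a dual certificate first and the matrix afterwards.

## 1 Introduction

Expand a large low-rank matrix in an orthonormal basis, and measure a small random subset of its coefficients. How accurately can the matrix be reconstructed? The entry basis gives matrix completion, and the Pauli basis gives quantum state tomography. Without noise, one theorem of Gross [Gro11] covers every basis that is incoherent with the matrix.

This paper concerns the noisy problem. Let $\{W_i\}_{i\le n^2}$ be a known orthonormal basis of $\mathbb R^{n\times n}$, and let $M^\star$ have rank at most $r$. We observe
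$$\langle W_i,M\rangle,\quad i\in\Omega,\qquad\text{where}\qquad M=M^\star+E+\Xi. \tag{1}$$
Here $E=\sum_i\varepsilon_iW_i$ is random noise. The matrix $\Xi$ is a deterministic perturbation, such as the tail of an approximately low-rank matrix. Write $\mathcal P_\Omega$ for the orthogonal projection onto the span of $\{W_i\}_{i\in\Omega}$.

### 1.1 Convex relaxation: limitations of prior results

The standard estimator is a minimizer $Z_{\sf cvx}$ of
$$g(Z)=\tfrac12\|\mathcal P_\Omega(Z-M)\|_F^2+\lambda\|Z\|_*. \tag{2}$$
The benchmark is least squares on the tangent space of $M^\star$. With sampling rate $p$, noise level $\sigma$ and $\Xi=0$, this *oracle* has error of order $\sigma\sqrt{nr/p}$ [CP10]. Existing guarantees are of three kinds.

- The argument of Candès and Plan [CP10] uses only a dual certificate, so it applies in Gross's generality. It gives an error of order $\sigma n^{3/2}$.
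- The oracle inequalities of [KLT11, NW12] contain a term proportional to the size of $M^\star$, which does not vanish with the noise.
- The oracle error is known for special bases. Bases with small spectral norms satisfy a restricted isometry property [Liu11, CP11]. For the entry basis, Chen, Chi, Fan, Ma and Yan [CCFMY20] proved it when the rank and the condition number are bounded.

The last result came from identifying the convex solution with a nonconvex one, and its authors expected the phenomenon to extend well beyond matrix completion. This leaves two questions. *Does (2) attain the oracle error under random noise whenever Gross's theorem applies? If not, does any efficient method?*

### 1.2 A detour: estimating the dual certificate

Gross's proof constructs a matrix that is supported on the samples and whose leading singular vectors are those of $M^\star$. This certificate has two further properties: its leading singular subspaces are incoherent, and its other singular values are at most $1/2$.

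The dual of (2) imposes neither property. We will see that both can be imposed, in relaxed form, in one semidefinite program. Its solution identifies an incoherent subspace that nearly contains $M^\star$, and least squares on that subspace completes the job.

### 1.3 Heuristic evidence: a small rotation can cause a large error

The following calculation only motivates the lower bounds, which are proved later.

Let $M^\star=s\,u_1v_1^\top$ with $s$ large. Take flat unit vectors $u_1\perp u_2$ and $v_1\perp v_2$, with $u_1,u_2\perp e_1$. Put
$$A=e_1v_1^\top,\qquad D=(u_1v_1^\top-u_2v_2^\top)/\sqrt2 .$$
Suppose that we sample the entries of a matrix after rotating $A$ towards $D$ by a small angle $\phi$. Adding $tA$ to an estimate barely changes its nuclear norm, and it has two other effects.

- It adds about $\phi tD$ to the fitted values. The leading singular value can then be lowered by $\phi t/\sqrt2$, at the price of a misfit $p\phi^2t^2/4$.
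- It spoils the observed entries of the first row. A rank-one matrix of norm about $\sqrt p\,t$ repairs them.

The objective therefore changes by roughly
$$-\lambda\big(\phi/\sqrt2-\sqrt p\big)t+p\phi^2t^2/4 .$$
If $\phi$ is a large multiple of $\sqrt p$, the best $t$ has order $\lambda/p^{3/2}$. The usual shrinkage bias is only $\lambda/p$.

### 1.4 Models and main results

Throughout, $n$ is sufficiently large. The constants $C$ and $C_\lambda$ are large, $c$ is small, and all are absolute, as are those hidden in $\lesssim$ and $O(\cdot)$. The spectral norm is $\|\cdot\|$.

#### 1.4.1 Models and assumptions

**Assumption 1.**

- **(a)** Each index lies in $\Omega$ independently with probability $p$.
- **(b)** The $\varepsilon_i$ are independent of each other and of $\Omega$, and $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$.
- **(c)** The matrix $\Xi$ is fixed, and $\|\Xi\|_F\le\delta$.

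By *Gaussian noise* we mean $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\Xi=0$.

**Definition 1.** The matrix $M^\star$ is *$(r,\mu)$-incoherent* if $M^\star=U\Sigma V^\top$, where $U,V\in\mathbb R^{n\times r}$ have orthonormal columns, $\Sigma$ is diagonal and nonnegative, and
$$\|\mathcal P_TW_i\|_F^2\le\frac{\mu r}{n},\qquad \langle W_i,UV^\top\rangle^2\le\frac{\mu r}{n^2}\qquad\text{for all }i. \tag{3}$$
Here $T=\{UX^\top+YV^\top:X,Y\in\mathbb R^{n\times r}\}$.

Up to a factor 2, these are the conditions of [Gro11]. Our sample size condition is
$$np\ge C(\mu r+\log n)\log^2n. \tag{4}$$

To define the new estimator, let $\mathcal C$ be the convex set of pairs of symmetric matrices with
$$0\preceq P,Q\preceq I,\qquad \operatorname{tr}P,\ \operatorname{tr}Q\le r,\qquad \langle P,W_iW_i^\top\rangle,\ \langle Q,W_i^\top W_i\rangle\le\frac{\mu r}n\quad\text{for all }i.$$
By (3), $(UU^\top,VV^\top)\in\mathcal C$. Let $\Pi_P$ project onto the eigenvectors of $P$ with eigenvalue at least $1/2$, and put
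$$T(P,Q)=\{Z:(I-\Pi_P)Z(I-\Pi_Q)=0\}.$$
Let $\mathsf{LS}(P,Q,\Omega')$ be a minimizer of $\|\mathcal P_{\Omega'}(Z-M)\|_F$ over $Z\in T(P,Q)$.

> **Algorithm 1.**
>
> 1. Define $q\in[p/3,p]$ by $(1-q)^3=1-p$. Draw $\Omega_0,\Omega_1,\Omega_2$ from the law of three independent samples of rate $q$, conditioned on their union being $\Omega$.
> 2. Over $B=\mathcal P_{\Omega_0}B$ and $(P,Q)\in\mathcal C$, solve
> $$\text{maximize}\quad\langle B,M\rangle-\frac\lambda2\|B\|_F^2\qquad\text{subject to}\quad\begin{bmatrix}I+P&2B\\2B^\top&I+Q\end{bmatrix}\succeq0. \tag{5}$$
> Set $\widehat M_1=\mathsf{LS}(P,Q,\Omega_1)$.
> 3. Choose $(P',Q')\in\mathcal C$ to minimize $\langle I-P',\widehat M_1\widehat M_1^\top\rangle+\langle I-Q',\widehat M_1^\top\widehat M_1\rangle$. Return $\widehat M=\mathsf{LS}(P',Q',\Omega_2)$.

Unconditionally, the three samples are independent. The algorithm solves two semidefinite programs and two least-squares problems, all of polynomial size.

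#### 1.4.2 Theoretical guarantees: constant rank

**Theorem 1.**

**(a)** Let $M^\star$ be $(r,\mu)$-incoherent in any basis, with $r=O(1)$. Suppose that Assumption 1 and (4) hold, and take $\lambda$ as in Theorem 2 below. With probability at least $0.99$,
$$\|\widehat M-M^\star\|_F\lesssim\sigma\sqrt{n/p}+\delta .$$

**(b)** Let $C\log^3n\le np\le n^{1/5}$, and let the noise be Gaussian. There are a basis and a $(1,O(1))$-incoherent matrix $M^\star$ such that the following holds with probability $1-O(n^{-10})$. For every $\lambda\ge C_\lambda\sigma\sqrt{np}$, every minimizer of (2) obeys
$$\|Z_{\sf cvx}-M^\star\|_F\gtrsim\frac{\sqrt n}{(np)^{5/2}}\cdot\sigma\sqrt{n/p}.$$

Part (a) gives the oracle error in every incoherent basis, whatever the condition number and the noise level.

In part (b), the rank, condition number, sample size, noise level and tuning are all as in [CCFMY20, Theorem 1]. Only the basis has changed. When $np$ is polylogarithmic, convex relaxation loses a factor $n^{1/2-o(1)}$.

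#### 1.4.3 Theoretical guarantees: general rank

**Theorem 2 (stable recovery).** Let $M^\star$ be $(r,\mu)$-incoherent in any basis, and suppose that Assumption 1 and (4) hold. Put
$$\omega=\sigma\sqrt{n/p}+\delta/\sqrt r>0,\qquad\lambda=C_\lambda\,p\,\omega .$$
With probability at least $0.99$,
$$\|\widehat M-M^\star\|_F\lesssim r\sigma\sqrt{n/p}+\sqrt r\,\delta. \tag{6}$$
If no singular value of $M^\star$ lies in $(\omega,r^{3/2}\omega)$, then on the same event
$$\|\widehat M-M^\star\|_F\lesssim\sigma\sqrt{nr/p}+\delta. \tag{7}$$

**Theorem 3 (worst-case error of convex relaxation).**

**(a)** Let $M^\star$ be $(r,\mu)$-incoherent in any basis. Suppose that Assumption 1 and (4) hold with $\Xi=0$, and take $\lambda=C_\lambda\sigma\sqrt{np}$. With probability $1-O(n^{-10})$, every minimizer of (2) obeys
$$\|Z_{\sf cvx}-M^\star\|_F\lesssim\sigma r\sqrt n/p .$$

**(b)** Let $r$ be even, let $Cr\log^3n\le np\le c\sqrt n$, and let the noise be Gaussian. Fix $s\ge\sigma n^{20}$ and $0\le s_0\le\sigma$. There exist

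- a basis with $\sum_i\|W_i-W_i^0\|_F^2\lesssim p/r$, where $\{W_i^0\}$ is the entry basis, and
- an $(r,O(\log n))$-incoherent matrix $M^\star$ with $\Sigma=\operatorname{diag}(sI_{r/2},s_0I_{r/2})$,

such that the following holds with probability $1-O(n^{-10})$. For every $\lambda>0$, every minimizer of (2) obeys
$$\|Z_{\sf cvx}-M^\star\|_F\gtrsim\sigma r\sqrt n/p .$$

These theorems have several consequences.

- *The dimension factor is real under random noise.* At $np\asymp r\log^3n$, the lower bound is $\sigma n^{3/2}/\log^3n$. So the Candès–Plan bound is sharp up to logarithms in Gross's model.
- *Tuning does not help.* Theorem 3(b) covers every data-dependent choice of $\lambda$. By Lagrange duality, it also covers the constrained form of (2) with any positive radius.
- *The loss is due to the estimator.* The instances of Theorem 3(b) have no singular value in $(\omega,r^{3/2}\omega)$. Algorithm 1 therefore attains the oracle error on them.
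- *Approximate low rank is allowed.* The perturbation $\Xi$ is amplified by at most $O(\sqrt r)$, and it need not be incoherent.

The lower bounds concern strong signals. The exponent 20 has not been optimized.

## 2 Strategy and novelty

This section proves Theorem 2, which implies Theorem 1(a), and Theorem 3(a). It then reduces both lower bounds to one deterministic lemma.

### 2.1 Dual certificates

Call $B$ a *certificate* for $\Omega$ if
$$B=\mathcal P_\Omega B,\qquad\mathcal P_TB=UV^\top,\qquad\|\mathcal P_{T^\perp}B\|\le\tfrac12 .$$
The next two lemmas are proved in Appendices A and B.

**Lemma 1.** Each of the following holds with probability $1-O(n^{-11})$.

**(a)** Let $S$ be a fixed subspace with $\|\mathcal P_SW_i\|_F^2\le\ell$ for all $i$. If $p\ge C\ell\log n$, then $\|p^{-1}\mathcal P_S\mathcal P_\Omega\mathcal P_S-\mathcal P_S\|\le1/8$.

**(b)** Let $S\subseteq\operatorname{range}\mathcal P_\Omega$ be a subspace determined by $\Omega$. If $np\ge C\log^3n$, then $\|\mathcal P_SE\|\lesssim\sigma\sqrt{np}$ and $\|\mathcal P_SE\|_F\lesssim\sigma\sqrt{\dim S+\log n}$.

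**Lemma 2.** Under (3) and (4), the following hold with probability $1-O(n^{-10})$.

**(a)** There is a certificate $B^\circ$ with $\|\mathcal P_{T^\perp}B^\circ\|\le1/4$ and $\|B^\circ\|_F\lesssim\sqrt{r/p}$.

**(b)** For every positive $\lambda\ge C_\lambda\sigma\sqrt{np}$, there is a certificate $B$ with $\|\lambda B-\mathcal P_\Omega E\|_F\lesssim\lambda\sqrt{r/p}$.

Every matrix $UV^\top+W$ with $W\in T^\perp$ and $\|W\|\le1$ is a subgradient of the nuclear norm at $M^\star$. Hence, for any certificate $B$ and any $H$,
$$\|M^\star+H\|_*\ge\|M^\star\|_*+\langle B,H\rangle+\tfrac12\|\mathcal P_{T^\perp}H\|_*. \tag{8}$$
Lemma 1(a) with $S=T$ and the triangle inequality also give
$$\|H\|_F\le3p^{-1/2}\big(\|\mathcal P_\Omega H\|_F+\|\mathcal P_{T^\perp}H\|_*\big). \tag{9}$$

*Proof of Theorem 3(a).* Take $B$ from Lemma 2(b). Put $\zeta=\|\lambda B-\mathcal P_\Omega E\|_F$ and $H=Z_{\sf cvx}-M^\star$. From $g(Z_{\sf cvx})\le g(M^\star)$ and (8),
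$$\tfrac12\|\mathcal P_\Omega H\|_F^2-\zeta\|\mathcal P_\Omega H\|_F+\tfrac\lambda2\|\mathcal P_{T^\perp}H\|_*\le0 .$$
Thus $\|\mathcal P_\Omega H\|_F\le2\zeta$ and $\|\mathcal P_{T^\perp}H\|_*\le\zeta^2/\lambda\lesssim\lambda r/p$. By (9), $\|H\|_F\lesssim\lambda r/p^{3/2}$. ∎

The dimension factor enters only through (9). The estimate is close to $T$, but this is of no use because $T$ is unknown. The program (5) reverses the roles: it makes $M^\star$ close to a known subspace.

### 2.2 A candidate subspace via semidefinite programming

**Lemma 3.** Let $B_0$ be any certificate for $\Omega_0$, and put $\zeta=\|\lambda B_0-\mathcal P_{\Omega_0}(M-M^\star)\|_F$. Every solution $(B,P,Q)$ of (5) satisfies
$$\|(I-\Pi_P)M^\star(I-\Pi_Q)\|_*\le2\zeta^2/\lambda .$$

*Proof.* First, $(B_0,UU^\top,VV^\top)$ is feasible. Write $B_0=UV^\top+W$. The block matrix in (5) is then the orthogonal direct sum of
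$$\begin{bmatrix}2I_r&2I_r\\2I_r&2I_r\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&2W\\2W^\top&I\end{bmatrix},$$
where the second acts on the complements of the ranges of $U$ and $V$. Both are positive semidefinite, since $\|W\|\le1/2$.

Up to an additive constant, the objective of (5) equals
$$\langle B,M^\star\rangle-\frac1{2\lambda}\|\lambda B-\mathcal P_{\Omega_0}(M-M^\star)\|_F^2 .$$
Since $\langle B_0,M^\star\rangle=\|M^\star\|_*$, optimality gives
$$\langle B,M^\star\rangle\ge\|M^\star\|_*-\zeta^2/(2\lambda). \tag{10}$$

Let $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$, and put
$$\Gamma=\langle I-P,XX^\top\rangle+\langle I-Q,YY^\top\rangle .$$
Testing the constraint in (5) on the columns of $[X^\top,-Y^\top]^\top$ gives $4\langle B,M^\star\rangle\le4\|M^\star\|_*-\Gamma$. Together with (10), this yields $\Gamma\le2\zeta^2/\lambda$.

Finally, $I-\Pi_P\preceq2(I-P)$, and likewise for $Q$. Therefore
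$$\|(I-\Pi_P)XY^\top(I-\Pi_Q)\|_*\le\tfrac12\|(I-\Pi_P)X\|_F^2+\tfrac12\|(I-\Pi_Q)Y\|_F^2\le\Gamma. \qquad∎$$

### 2.3 Least squares on the candidate subspace

**Lemma 4.** Assume (4). Let $(P,Q)\in\mathcal C$, and let $\Omega'$ be a sample of rate $q$ that is independent of $(P,Q,E)$. Put $R=(I-\Pi_P)M^\star(I-\Pi_Q)$. With probability at least $0.998-O(n^{-11})$,
$$\|\mathsf{LS}(P,Q,\Omega')-M^\star\|_F\lesssim\|R\|_F+\sqrt r\,\omega .$$

*Proof.* Write $S=T(P,Q)$, so that $R=\mathcal P_{S^\perp}M^\star$. Since $\Pi_P\preceq2P$ and $\Pi_Q\preceq2Q$, both projections have rank at most $2r$, and
$$\|\mathcal P_SW_i\|_F^2\le\|\Pi_PW_i\|_F^2+\|W_i\Pi_Q\|_F^2\le4\mu r/n .$$
By Lemma 1(a), applied conditionally on $(P,Q)$, the operator $\mathcal G=\mathcal P_S\mathcal P_{\Omega'}\mathcal P_S$ is at least $q/2$ on $S$. The normal equations read
$$\mathsf{LS}(P,Q,\Omega')-M^\star=-R+\mathcal G^{-1}\mathcal P_S\mathcal P_{\Omega'}(R+\Xi+E).$$
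The operator $\mathcal G^{-1}\mathcal P_S\mathcal P_{\Omega'}$ has norm at most $\sqrt{2/q}$. Also, $\|\mathcal P_SZ\|_F\le2\sqrt{2r}\,\|Z\|$ for all $Z$. So the error is at most
$$\|R\|_F+\sqrt{2/q}\,\|\mathcal P_{\Omega'}(R+\Xi)\|_F+\frac{4\sqrt{2r}}q\|\mathcal P_{\Omega'}E\| .$$
By Markov's inequality, $\|\mathcal P_{\Omega'}(R+\Xi)\|_F^2\le500q\|R+\Xi\|_F^2$ with conditional probability at least $0.998$. By Lemma 1(b), the last term is $O(\sigma\sqrt{nr/p})$. ∎

### 2.4 Proof of Theorem 2

With probability at least $0.998$, we have $\|\mathcal P_{\Omega_0}\Xi\|_F^2\le500p\delta^2\lesssim\lambda^2r/p$. By Lemma 2(b) for $\Omega_0$, Lemma 3 then applies with $\zeta^2\lesssim\lambda^2r/p$. Its bound is $O(r\omega)$, so Lemma 4 gives
$$\eta:=\|\widehat M_1-M^\star\|_F\lesssim r\omega .$$

In step 3, the pair $(UU^\top,VV^\top)$ has objective value at most $2\eta^2$. Hence $\|(I-\Pi_{P'})\widehat M_1\|_F\le2\eta$, and similarly on the right. It follows that
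$$\|(I-\Pi_{P'})M^\star\|_F\le3\eta,\qquad\|M^\star(I-\Pi_{Q'})\|_F\le3\eta. \tag{11}$$
In particular, $R'=(I-\Pi_{P'})M^\star(I-\Pi_{Q'})$ has Frobenius norm at most $3\eta$. Lemma 4 for $\Omega_2$ proves (6).

For (7), split the singular value decomposition as $M^\star=M_++M_-$, where $M_+$ collects the singular values that are at least $r^{3/2}\omega$. By hypothesis, $\|M_-\|_F\le\sqrt r\,\omega$. The bounds (11) remain true with $M_+$ in place of $M^\star$. Writing $M_+=M_+M_+^\dagger M_+$ with the pseudoinverse, we get
$$\|R'\|_F\le\frac{9\eta^2}{r^{3/2}\omega}+\sqrt r\,\omega\lesssim\sqrt r\,\omega .$$
The same application of Lemma 4 now gives (7). The total failure probability is at most $0.006+O(n^{-10})$. ∎

**Remark 1 (higher confidence).** Run the algorithm on $K\asymp\log n$ independent subsamples of rate $p/K$. Return the output whose median distance to the others is smallest. The only failures of constant probability are the three Markov bounds. They hold conditionally on $E$, and given $E$ the runs are independent. So Theorem 2 holds with probability $1-O(n^{-9})$ after replacing $p$ by $p/K$.

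### 2.5 Construction of an unstable basis

Start from an orthonormal basis $\{W_i^0\}$ with coordinate projections $\mathcal P^0$, and put $E^0=\sum_i\varepsilon_iW_i^0$. Assume $\Xi=0$. Suppose that we are given the following.

- Unit vectors $x,u,v$ with $x^\top M^\star=0$ and $u^\top M^\star=sv^\top$, where $s=\|M^\star\|\ge\sigma n^{20}$.
- An index set $J$ such that $\mathcal J=\operatorname{span}\{W_i^0:i\in J\}$ contains $A=xv^\top$ and consists of matrices of the form $xy^\top$.
- A matrix $D\perp\mathcal J$ with $\|D\|_F=1$.

Let $\mathcal O$ be the rotation
$$\mathcal OA=\cos\phi\,A+\sin\phi\,D,\qquad\mathcal OD=\cos\phi\,D-\sin\phi\,A,$$
acting as the identity on the orthogonal complement of this plane. The *rotated basis* is $W_i=\mathcal O^*W_i^0$. It satisfies $\sum_i\|W_i-W_i^0\|_F^2\le2\phi^2$.

From now on $\Omega'=\Omega\setminus J$. Define
$$G(H,\theta)=\frac1{2\lambda}\|\mathcal P^0_{\Omega'}(H+\theta D-E^0)\|_F^2+\|M^\star+H\|_* .$$
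This function does not depend on $\phi$. We work on the event
$$\|\mathcal P_\Omega^0A\|_F^2,\ \|\mathcal P_\Omega^0D\|_F^2\le2p\le\tfrac12,\qquad\|\mathcal P^0_{\Omega\cap J}E^0\|_F\le2\sigma\sqrt{np},\qquad\|\mathcal P^0_\Omega E^0\|_F\le2\sigma n\sqrt p. \tag{12}$$
In both applications it has probability $1-O(n^{-10})$. This follows from Lemma 1(a), from $|J|\le n$, and from binomial and chi-square tail bounds.

**Lemma 5.** Assume (12). Suppose that $\theta_0,\beta>0$ and a matrix $H_0$ with $x^\top H_0=0$ satisfy:

1. $G(H,\theta)\ge G(H_0,\theta_0)+\beta\theta_0$ for all $H$ and all $\theta\le\theta_0/2$;
2. $\phi^2|\langle H_0,D\rangle|\le\theta_0$ and $\max\{\|H_0\|_F,\theta_0/\phi\}\le\sigma n^8$;
3. $\phi=40\sqrt p/\beta\le1$ and $\beta\theta_0\ge20\sigma\sqrt{np}$.

Then every minimizer of (2) in the rotated basis obeys $\|Z_{\sf cvx}-M^\star\|_F\ge\theta_0/(2\phi)$.

The proof is in Appendix C. Condition 1 asks that the dual solution of the unrotated problem correlate with $D$. Appendix D obtains this from a component that is buried in the noise, which proves Theorem 3(b). Appendix E obtains it from a bias of order $1/(np)$ in the least-squares certificate, which proves Theorem 1(b).

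Very large values of $\lambda$ need no construction. Either $Z_{\sf cvx}=0$, or the optimality condition gives $\|\mathcal P_\Omega(Z_{\sf cvx}-M)\|=\lambda$. So on the event (12),
$$\lambda>\sigma n^3\quad\Longrightarrow\quad\|Z_{\sf cvx}-M^\star\|_F\ge\min\{s,\lambda-2\sigma n\}\ge\sigma n^2. \tag{13}$$
This exceeds both claimed lower bounds.

## 3 Prior art

The noiseless theory for general bases and the golfing construction are due to Gross [Gro11]. Recent work has removed the remaining logarithmic loss for the entry basis [Har26, YCT+26], and has obtained nearly linear rank dependence for nonconvex methods [CLY26]. Those results concern exact recovery.

Error bounds based on certificates go back to [BO04, CP10]. The survey [FGJ+22] discusses their dimension factors, and it contains the step that makes a golfing certificate exact. The approach of [CCFMY20] avoids such factors by using the structure of the measurements. It has been carried out for robust PCA [CFMY21], blind deconvolution [CFWY23] and a square-root loss [YM23]. Under a restricted isometry property, the convex and nonconvex solutions are related in [McR24].

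The closest lower bound is that of Krahmer and Stöger [KS21]. They showed that dimension factors can arise in matrix completion and blind deconvolution under adversarial noise. We borrow their device of changing one row and cancelling the change on its observed entries. The new point is that a suitable basis forces every minimizer to make this change, under Gaussian noise.

The closest upper bound for deterministic perturbations is that of Kelner, Li, Liu, Sidford and Tian [KLL+23]. For the entry basis, under their own regularity assumptions, they obtain an error of about $r^{3/2}\delta$. Their algorithm is much faster than ours.

Algorithm 1 has several familiar ingredients. The set $\mathcal C$ refines the Fantope relaxation of projections [VCLR13]. Maximizing a weighted nuclear norm over its weights, which is the primal form of (5), appears with diagonal weights in [FSS12]. Least squares on a tangent space is the oracle of [CP10], and it is related to the debiasing in [CFMY19].

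## 4 Discussion

In Gross's model, exact recovery does imply that stable recovery is possible in polynomial time. It does not imply that the nuclear norm program itself is stable. Several questions remain open.

- *The remaining factor $\sqrt r$.* When singular values lie in $(\omega,r^{3/2}\omega)$, the bound (6) exceeds the oracle error by $\sqrt r$. We do not know whether an efficient method can avoid this.
- *Well-conditioned matrices.* Theorem 3(b) uses a singular or ill-conditioned $\Sigma$. Theorem 1(b) does not, but it requires $\lambda\ge C_\lambda\sigma\sqrt{np}$ and gives no loss once $np$ reaches $n^{1/5}$. The exact worst case for bounded condition number is unknown.
- *Adaptive noise and tuning.* Algorithm 1 splits the sample, so $\Xi$ may not depend on $\Omega$. It also takes $r$, $\mu$ and the noise level as inputs.
- *Other measurement models.* Lemma 3 uses no randomness. It may therefore apply to structured matrix completion and blind demixing, where certificates are available. We have not verified this.

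## Appendix A. Preliminaries

We use four published results.

**(F1) Matrix Bernstein inequality** [Tro12]. Let $X_i$ be independent centered matrices of size at most $n^2$, with $\|X_i\|\le b$. Suppose that $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $\nu$. Then $\|\sum X_i\|\lesssim\sqrt{\nu\log n}+b\log n$ with probability $1-O(n^{-20})$.

**(F2) Norms of Gaussian matrices** [BBvH23]. A centered $n\times n$ matrix $X$ with jointly Gaussian entries satisfies
$$\mathbb E\|X\|\lesssim\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2}+\|\operatorname{Cov}X\|^{1/2}\log^{3/2}n .$$
Here $\operatorname{Cov}X$ is the covariance matrix of its $n^2$ entries.

**(F3) Talagrand's comparison inequality** [Ver18, Sections 8.5–8.6]. Let $\mathcal K$ lie in the Frobenius unit ball, and let $N$ have independent standard Gaussian entries. With probability $1-O(n^{-20})$,
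$$\sup_{Z\in\mathcal K}|\langle E,Z\rangle|\lesssim\sigma\Big(\mathbb E\sup_{Z\in\mathcal K}|\langle N,Z\rangle|+\sqrt{\log n}\Big).$$

**(F4) Concentration of Haar measure** [Mec19, Theorem 5.17]. If $f$ is $L$-Lipschitz on $SO(k)$ for the Frobenius norm and $k\ge3$, then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-ckt^2/L^2}$.

For a subspace $S$ and a unit vector $y$, Parseval's identity gives
$$y^\top\Big(\sum_i(\mathcal P_SW_i)(\mathcal P_SW_i)^\top\Big)y=\sum_{j=1}^n\|\mathcal P_S(ye_j^\top)\|_F^2. \tag{14}$$
So the matrix in parentheses increases with $S$, and it equals $nI$ for the whole space. The same holds with the transposes exchanged.

*Proof of Lemma 1.* For (a), apply (F1) to the operators $(p^{-1}1_{i\in\Omega}-1)\,\mathcal P_SW_i\otimes\mathcal P_SW_i$, with $b=\nu=\ell/p$.

For (b), note that $\|W_i\|\le1$. By (F1) and (14), both $\sum_{i\in\Omega}W_iW_i^\top$ and $\sum_{i\in\Omega}W_i^\top W_i$ have norm at most $2np$. Condition on such an $\Omega$.

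By (14), $X=\mathcal P_SN$ has $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le2np$. Its covariance is a projection, so (F2) gives $\mathbb E\|X\|\lesssim\sqrt{np}$. Now apply (F3) to $\{\mathcal P_S(yz^\top):\|y\|_2=\|z\|_2=1\}$ and to the unit ball of $S$. ∎

## Appendix B. Proof of Lemma 2

Part (a) follows Gross's golfing scheme, with batch sizes chosen to control $\|B^\circ\|_F$. Write $|Z|_\infty=\max_i|\langle W_i,Z\rangle|$.

Fix $R\in T$ and a sample $\Theta$ of rate $\pi\ge C\mu r\log n/n$. Put $R'=R-\pi^{-1}\mathcal P_T\mathcal P_\Theta R$. With probability $1-O(n^{-11})$,
$$\|R'\|_F\le\tfrac18\|R\|_F,\qquad\|\pi^{-1}\mathcal P_\Theta R\|_F\le\sqrt{2/\pi}\,\|R\|_F,$$
$$|R'|_\infty\le\tfrac18|R|_\infty,\qquad\|\pi^{-1}\mathcal P_\Theta R-R\|\lesssim\sqrt{n\log n/\pi}\,|R|_\infty .$$
The first two bounds follow from Lemma 1(a). The third is (F1) for each coefficient, with $b=|R|_\infty\mu r/(n\pi)$ and $\nu=|R|_\infty^2\mu r/(n\pi)$. The fourth is (F1) with $b=|R|_\infty/\pi$ and, by (14), $\nu=n|R|_\infty^2/\pi$.

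Let $L=\lceil\log n\rceil$ and $\pi_k=\frac p2\max\{2^{-k},1/L\}$ for $1\le k\le L$. Since $\sum\pi_k\le p$, independent samples $\Theta_k$ of these rates can be coupled to lie inside $\Omega$. Define
$$R_0=UV^\top,\qquad B_k=\pi_k^{-1}\mathcal P_{\Theta_k}R_{k-1},\qquad R_k=R_{k-1}-\mathcal P_TB_k .$$
By (4), the four bounds apply at each step, conditionally on the earlier steps. Sum the resulting geometric series, using $\pi_k\ge p2^{-k-1}$ and $|R_0|_\infty\le\sqrt{\mu r}/n$. This gives
$$\Big\|\sum_kB_k\Big\|_F\lesssim\sqrt{\frac rp},\qquad\Big\|\mathcal P_{T^\perp}\sum_kB_k\Big\|\lesssim\sqrt{\frac{\mu r\log n}{np}},$$
and the second quantity is at most $1/8$.

The correction $B'=\mathcal P_\Omega(\mathcal P_T\mathcal P_\Omega\mathcal P_T)^{-1}R_L$ satisfies $\mathcal P_TB'=R_L$ and $\|B'\|_F\le8^{-L}\sqrt{2r/p}\le1/8$. So $B^\circ=B'+\sum_kB_k$ proves (a).

For (b), the range of $\mathcal P_\Omega$ is the orthogonal sum of $S_1=\mathcal P_\Omega(T)$ and $S_2=\operatorname{range}\mathcal P_\Omega\cap T^\perp$. Put $B=B^\circ+\lambda^{-1}\mathcal P_{S_2}E$. By Lemma 1(b), $\|\mathcal P_{S_2}E\|\le\lambda/4$, so $B$ is a certificate. Since $\dim S_1\le2nr$,
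$$\|\lambda B-\mathcal P_\Omega E\|_F=\|\lambda B^\circ-\mathcal P_{S_1}E\|_F\lesssim\lambda\sqrt{r/p}+\sigma\sqrt{nr}\lesssim\lambda\sqrt{r/p}. \qquad∎$$

## Appendix C. Proof of Lemma 5

The coefficient of $D$ in $\mathcal OH-H$ is
$$\theta(H)=\sin\phi\,\langle H,A\rangle-(1-\cos\phi)\langle H,D\rangle ,$$
and $|\theta(H)|\le\phi\|H\|_F$. Since $A\in\mathcal J$, the objective in the rotated basis is
$$\lambda^{-1}g(M^\star+H)=G(H,\theta(H))+\frac1{2\lambda}\|\mathcal P^0_{\Omega\cap J}(\mathcal OH-E^0)\|_F^2. \tag{15}$$
We construct a point at which (15) is less than $G(H_0,\theta_0)+\beta\theta_0$. By condition 1, every minimizer then has $\theta(H)>\theta_0/2$, which proves the lemma.

Take $H=H_0+tA+F$, where $F\in\mathcal J$ and $F\perp A$. Note that $H_0\perp\mathcal J$. Choose $t$ so that $\theta(H)=\theta_0$; this choice does not depend on $F$. By condition 2, $|t|\le3\theta_0/\phi$. The component of $\mathcal OH$ in $\mathcal J$ is $t'A+F$, where
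$$t'=t\cos\phi-\sin\phi\,\langle H_0,D\rangle,\qquad|t'|\le4\theta_0/\phi .$$

Set
$$F_0=\mathcal P^0_{\Omega\cap J}(E^0-t'A),\qquad F=F_0-\frac{\langle F_0,A\rangle}{\|\mathcal P^0_{J\setminus\Omega}A\|_F^2}\,\mathcal P^0_{J\setminus\Omega}A .$$
Then $F\perp A$, and the last term of (15) vanishes. The matrix $F$ has rank at most one, so (12) gives
$$\|F\|_*=\|F\|_F\le3\|F_0\|_F\le6\sigma\sqrt{np}+17\sqrt p\,\theta_0/\phi .$$

It remains to bound the cost of $tA$. With $Z_0=M^\star+H_0$,
$$Z_0+tA=\Big(I+\frac tsxu^\top\Big)Z_0-\frac tsxu^\top H_0 .$$
The columns of $Z_0$ lie in $x^\perp$. On that space, the matrix in parentheses has norm at most $\sqrt{1+t^2/s^2}$. Using $\|Z_0\|_*\le2ns$ and condition 2,
$$\|Z_0+tA\|_*\le\|Z_0\|_*+\frac{nt^2}s+\frac{|t|}s\|H_0\|_F\le\|Z_0\|_*+\sigma .$$

Thus (15) is at most
$$G(H_0,\theta_0)+7\sigma\sqrt{np}+17\sqrt p\,\theta_0/\phi .$$
By condition 3, the last two terms sum to at most $(\frac7{20}+\frac{17}{40})\beta\theta_0<\beta\theta_0$. ∎

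## Appendix D. Proof of Theorem 3(b)

### D.1 The instance

Let $\{W_i^0\}$ be the entry basis. Let $V=[V_1,V_2]$ consist of $r$ columns of the discrete cosine transform, so that its entries are at most $\sqrt{2/n}$ in magnitude. Let $U=[U_1,U_2]$ be a uniformly random orthonormal frame in $e_1^\perp$. Each of the four blocks has $r/2$ columns. Put
$$M^\star=sU_1V_1^\top+s_0U_2V_2^\top,\qquad D=\frac{U_1V_1^\top-U_2V_2^\top}{\sqrt r}.$$
Take $x=e_1$, let $u,v$ be the first columns of $U_1,V_1$, and let $J$ index the first row. Set $\beta=\sqrt r/20$ and $\phi=800\sqrt{p/r}$.

For a fixed unit vector $y$, the vector $Uy$ is uniform on the sphere of $e_1^\perp$. Hence, with probability $1-O(n^{-10})$, the entries of $U$ are $O(\sqrt{\log n/n})$ and those of $U_1V_1^\top\pm U_2V_2^\top$ are $O(\sqrt{r\log n}/n)$. Both pairs $([U_1,\pm U_2],V)$ then satisfy (3) in the entry basis, with $\mu=O(\log n)$.

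The matrices $A$ and $D$ lie in $T$ and are orthogonal to $UV^\top$. So $\mathcal O$ preserves $T$ and fixes $UV^\top$. The rotated basis therefore satisfies (3) with the same $\mu$.

Apply Lemma 2(a) to both pairs in the entry basis. It gives matrices $B^\pm$ supported on $\Omega$ with
$$\mathcal P_TB^+=UV^\top,\qquad\mathcal P_TB^-=\sqrt r\,D,\qquad\|\mathcal P_{T^\perp}B^\pm\|\le\tfrac14,\qquad\|B^\pm\|_F\lesssim\sqrt{r/p}.$$
We bound the failure probability jointly over $U$, $\Omega$ and the noise. Averaging then yields a deterministic $U$. By (13), we may assume $\lambda\le\sigma n^3$.

### D.2 Verification of conditions 1 and 3

Let $\mathcal B=\{B:B=\mathcal P^0_{\Omega'}B,\ \|B\|\le1\}$ and $Y_\theta=\mathcal P^0_{\Omega'}(M^\star+E^0-\theta D)$. By convex duality,
$$\psi_\lambda(\theta):=\min_HG(H,\theta)=\max_{B\in\mathcal B}\Big\{\langle B,Y_\theta\rangle-\frac\lambda2\|B\|_F^2\Big\}. \tag{16}$$
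The maximizer $B_\lambda(\theta)$ is the Euclidean projection of $Y_\theta/\lambda$ onto $\mathcal B$. Since $\|B\|_F^2\le n$ on $\mathcal B$,
$$|\psi_\lambda(\theta)-\psi_{\lambda'}(\theta)|\le n|\lambda-\lambda'|/2. \tag{17}$$

Put $\alpha=c_1\sigma\sqrt{n/p}$, with $c_1$ a small constant, and $\theta_1=\alpha\sqrt r$. Then
$$Y_{\theta_1}=\mathcal P^0_{\Omega'}\big((s-\alpha)U_1V_1^\top+(s_0+\alpha)U_2V_2^\top+E^0\big).$$
Fix $\lambda'$ in the grid $\{j\sigma/n:1\le j\le n^4\}$, and write $B=B_{\lambda'}(\theta_1)$.

*The dual solution aligns with the strong component.* Set the first row of $B^+$ to zero. The result lies in $\mathcal B$ and has inner product $r/2$ with $U_1V_1^\top$. Compare it with $B$ in (16), using $\|Y_{\theta_1}-s\mathcal P^0_{\Omega'}U_1V_1^\top\|_F\le\sigma n^2$. This gives
$$\langle B,U_1V_1^\top\rangle\ge\frac r2-\frac{2\sigma n^{5/2}+\lambda'n/2}s\ge\frac{3r}8 .$$

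*It does not align with the weak component.* Condition on $U_1$ and $\Omega$. Then $B$ is a function of $Y_{\theta_1}$ alone, and $U_2$ is a uniform frame in a space of dimension at least $n/2$.

Let $\mathbb P_0$ be the law obtained by deleting the term $(s_0+\alpha)U_2V_2^\top$ from $Y_{\theta_1}$. Under $\mathbb P_0$, the matrix $B$ is independent of $U_2$. The map $U_2\mapsto\langle BV_2,U_2\rangle$ is centered and $\sqrt r$-Lipschitz, so (F4) gives
$$\mathbb P_0\big(\langle B,U_2V_2^\top\rangle>r/8\big)\le e^{-cnr}.$$

By Lemma 1(a), we may restrict to the event $\|\mathcal P^0_\Omega U_2V_2^\top\|_F^2\le pr$, which does not depend on $\lambda'$. Given $U_2$ in this event, the Gaussian likelihood ratio has second moment at most
$$\exp\big((s_0+\alpha)^2pr/\sigma^2\big)\le\exp(4c_1^2nr).$$
By the Cauchy–Schwarz inequality, the true probability is at most $\exp(2c_1^2nr-cnr/2)$. For small $c_1$, this survives a union bound over the grid.

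We conclude that $\langle B_{\lambda'}(\theta_1),D\rangle\ge\sqrt r/4$ at every grid point.

Now let $0<\lambda\le\sigma n^3$. Choose a grid point $\lambda'\in[\lambda,\lambda+\sigma/n]$, and put
$$\theta_0=\theta_1+\frac{\lambda\sqrt r}{16p}.$$
Projections are 1-Lipschitz, and $\|\mathcal P^0_{\Omega'}D\|_F^2\le2p$. Therefore
$$\langle B_{\lambda'}(\theta_0),D\rangle\ge\frac{\sqrt r}4-\frac{2p(\theta_0-\theta_1)}{\lambda'}\ge\frac{\sqrt r}8 .$$
Insert $B_{\lambda'}(\theta_0)$ into (16) and use (17). For all $\theta\le\theta_0/2$,
$$\psi_\lambda(\theta)\ge\psi_\lambda(\theta_0)+\theta_0\sqrt r/16-\sigma\ge\psi_\lambda(\theta_0)+\beta\theta_0 .$$

This is condition 1 for any minimizer $H_0$ of $G(\cdot,\theta_0)$. Setting a row to zero does not increase the nuclear norm, so we may take $e_1^\top H_0=0$. Condition 3 holds because $p\le c/\sqrt n$.

### D.3 Verification of condition 2

Put
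$$Y=\mathcal P^0_{\Omega'}(E^0-\theta_0D),\qquad\xi=\|\mathcal P^0_\Omega H_0-Y\|_F,\qquad\Lambda=np\,\theta_0/\sqrt r .$$
We have $\sigma n\lesssim\theta_0\sqrt{np/r}$ and $r\le np$. So (12) and the definition of $\theta_0$ give $\sqrt n\,\|Y\|_F+\lambda r/p\lesssim\Lambda$. Consequently,
$$|\langle B^\pm,H_0\rangle|\le\|B^\pm\|_F(\xi+\|Y\|_F)\le\frac{\xi^2}{4\lambda}+O(\Lambda). \tag{18}$$

By optimality,
$$\frac{\xi^2}{2\lambda}+\|M^\star+H_0\|_*=G(H_0,\theta_0)\le G(Y,\theta_0)\le\|M^\star\|_*+\sqrt n\,\|Y\|_F .$$
Combining this with (8) for $B^+$ and with (18) gives $\xi^2/\lambda+\|\mathcal P_{T^\perp}H_0\|_*\lesssim\Lambda$. Using $B^-$ next,
$$\sqrt r\,|\langle D,H_0\rangle|\le|\langle B^-,H_0\rangle|+\tfrac14\|\mathcal P_{T^\perp}H_0\|_*\lesssim\Lambda .$$
Hence $\phi^2|\langle D,H_0\rangle|\lesssim np^2\theta_0/r^2$. Since $p\le c/\sqrt n$, the left side is at most $\theta_0$.

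Also $\theta_0\le\sigma n^4$ and $\Lambda\le\sigma n^5$. Together with (9), these give $\|H_0\|_F,\ \theta_0/\phi\le\sigma n^8$.

Lemma 5 now yields
$$\|Z_{\sf cvx}-M^\star\|_F\ge\frac{\theta_0}{2\phi}\gtrsim\frac{r}{p^{3/2}}\big(\sigma\sqrt{np}+\lambda\big)\ge\frac{\sigma r\sqrt n}p. \qquad∎$$

## Appendix E. Proof of Theorem 1(b)

### E.1 The instance

Write $d=np$, $K=2n-2$ and $m=2\lfloor n/6\rfloor$. Take unit vectors $u,v,x$ with $x\perp u$, and let $M^\star=suv^\top$ with $s=\sigma n^{20}$.

Choose an orthonormal basis $T_0,\dots,T_K$ of $T$ with
$$T_0=xv^\top,\qquad uv^\top=K^{-1/2}\sum_{j\ge1}T_j .$$
Choose mutually orthogonal subspaces $S_0,\dots,S_K\subseteq T^\perp$ of dimension $m-1$, with $S_0\subseteq\{xy^\top:y\perp v\}$. There is room for them, since $\dim T^\perp=(n-1)^2$.

In each block $\mathbb RT_j\oplus S_j$, choose an orthonormal basis with $m/2$ *heavy* and $m/2$ *light* elements, so that $T_j$ has the coordinates below. The same table defines a unit matrix $D_j\in S_j$.

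| | heavy | light |
|---|---|---|
| $T_j$ | $\sqrt{3/(2m)}$ | $\sqrt{1/(2m)}$ |
| $D_j$ | $-\sqrt{1/(2m)}$ | $\sqrt{3/(2m)}$ |

Complete these to a basis $\{W_i^0\}$ with elements of $T^\perp$. Let $J$ index block $0$, and set
$$D=K^{-1/2}\sum_{j\ge1}D_j,\qquad\beta=\frac1{80d},\qquad\phi=\frac{40\sqrt p}\beta .$$
Since $d\le n^{1/5}$, we have $\phi\lesssim n^{-1/5}$.

Each $W_i^0$ has a projection of norm $O(n^{-1/2})$ on $T+\mathbb RD$, and inner product $O(1/n)$ with $uv^\top$. The rotation preserves $T+\mathbb RD$ and fixes $uv^\top$. So $M^\star$ is $(1,O(1))$-incoherent in the rotated basis. By (13), we may assume $\lambda\le\sigma n^3$.

### E.2 A biased certificate

Let $\rho_j=\|\mathcal P^0_\Omega T_j\|_F^2$. By Lemma 1(a), all $\rho_j$ lie in $[p/2,2p]$. With $S=\operatorname{range}\mathcal P^0_{\Omega'}\cap T^\perp$, define
$$B^\circ=K^{-1/2}\sum_{j\ge1}\rho_j^{-1}\mathcal P^0_\Omega T_j,\qquad B=B^\circ+\lambda^{-1}\mathcal P_SE^0 .$$
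Then $B$ is supported on $\Omega'$, and $\mathcal P_TB=uv^\top$. We claim that, with probability $1-O(n^{-10})$, for all $\lambda\ge C_\lambda\sigma\sqrt d$,
$$\|B\|\le1,\qquad\langle B,D\rangle\ge4\beta. \tag{19}$$

*The norm.* Let $F_j=\mathcal P_{T^\perp}\mathcal P^0_\Omega T_j$. These matrices are independent and centered, and $F_j\in S_j$. Let $\chi_j=\rho_j^{-1}1\{p/2\le\rho_j\le2p\}$. On the event above, $\mathcal P_{T^\perp}B^\circ=K^{-1/2}\sum_j\chi_jF_j$.

We have $|\chi_j-1/p|\le2|\rho_j-p|/p^2$ and $\operatorname{Var}\rho_j\lesssim p/n$. Also $\mathbb E\langle F_j,Z\rangle^2\lesssim p/n$ whenever $\|Z\|_F=1$. The Cauchy–Schwarz inequality gives $\|\mathbb E\chi_jF_j\|_F\lesssim1/d$. These means are mutually orthogonal, so the mean of $K^{-1/2}\sum_j\chi_jF_j$ has norm $O(1/d)$.

Next, $\|\chi_jF_j\|\le\sqrt{2/p}$. By (14),
$$\sum_j\mathbb E\,\chi_j^2F_jF_j^\top\preceq\frac4{p^2}\cdot\frac{3p}{2m}\cdot nI ,$$
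and likewise for $F_j^\top F_j$. So (F1) applies with $b\lesssim d^{-1/2}$ and $\nu\lesssim1/d$. It gives $\|\mathcal P_{T^\perp}B^\circ\|\le1/2$. Lemma 1(b) gives $\|\mathcal P_SE^0\|\le\lambda/2$, and hence $\|B\|\le1$.

*The bias.* Let $h_j$ and $l_j$ count the sampled heavy and light elements of block $j$. Then
$$\langle B^\circ,D\rangle=\frac1K\sum_{j\ge1}z_j,\qquad z_j=\sqrt3\,\frac{l_j-h_j}{3h_j+l_j},$$
where $0/0$ is read as $0$. The counts are exchangeable. Averaging over their exchange gives
$$\mathbb Ez_j=\sqrt3\,\mathbb E\frac{(l_j-h_j)^2}{(3h_j+l_j)(3l_j+h_j)}\ge\frac{\sqrt3}4\,\mathbb E\frac{(l_j-h_j)^2}{(l_j+h_j)^2}.$$

Given $h_j+l_j=k\le m/2$, the hypergeometric variance formula gives
$$\mathbb E(l_j-h_j)^2=\frac{k(m-k)}{m-1}\ge\frac k2 .$$
We have $1\le h_j+l_j\le d$ with probability at least $1/2$. Hence $\mathbb Ez_j\ge1/(10d)$.

The $z_j$ are independent and bounded. By Hoeffding's inequality, their average is within $O(\sqrt{\log n/n})$ of its mean. Given $\Omega$, the variable $\langle\mathcal P_SE^0,D\rangle$ is Gaussian with variance at most $2p\sigma^2$. So it also changes $\langle B,D\rangle$ by $O(\sqrt{\log n/n})$. Since $d\le n^{1/5}$, we obtain $\langle B,D\rangle\ge1/(20d)$, which proves (19).

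### E.3 Verification of the conditions of Lemma 5

Put
$$\ell(\theta)=\langle B,M^\star+E^0-\theta D\rangle-\frac\lambda2\|B\|_F^2 .$$
Completing the square shows that
$$G(H,\theta)-\ell(\theta)=\frac1{2\lambda}\big\|\mathcal P^0_{\Omega'}(E^0-\theta D-H)-\lambda B\big\|_F^2+\|M^\star+H\|_*-\langle B,M^\star+H\rangle. \tag{20}$$
The right side is nonnegative, because $\|B\|\le1$.Let $\theta_0=\beta\lambda/(2p)$. The range of $\mathcal P^0_{\Omega'}$ is the orthogonal sum of $S$ and $\mathcal P^0_{\Omega'}\operatorname{span}\{T_1,\dots,T_K\}$. So some $H_0\in\operatorname{span}\{T_1,\dots,T_K\}$ satisfies
$$\mathcal P^0_{\Omega'}(E^0-\theta_0D-H_0)=\lambda B-\theta_0\mathcal P_SD .$$
It has $x^\top H_0=0$ and $\langle H_0,D\rangle=0$. Moreover,
$$\|H_0\|_F\le\sqrt{2/p}\,\big(2\sigma n+2\theta_0+\lambda\sqrt n\big)\le\sigma n^8,\qquad\theta_0/\phi\le\sigma n^8 .$$
This gives condition 2. Condition 3 follows from $\beta\theta_0\gtrsim\lambda n/d^3\ge\lambda n^{2/5}$.

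At $(H_0,\theta_0)$, the first term of (20) is at most $p\theta_0^2/\lambda=\beta\theta_0/2$. For the remaining terms, write
$$M^\star+H_0=s'uv^\top+uy^\top+zv^\top,\qquad y\perp v,\quad z\perp u .$$
Then $\langle B,M^\star+H_0\rangle=s'\ge s/2$, and
$$\|M^\star+H_0\|_*=\sqrt{s'^2+(\|y\|_2+\|z\|_2)^2}\le s'+\sigma .$$
Hence $G(H_0,\theta_0)\le\ell(\theta_0)+\beta\theta_0$. For $\theta\le\theta_0/2$, the bounds (19) and (20) give
$$G(H,\theta)\ge\ell(\theta)\ge\ell(\theta_0)+2\beta\theta_0\ge G(H_0,\theta_0)+\beta\theta_0 ,$$
which is condition 1.

Lemma 5 yields
$$\|Z_{\sf cvx}-M^\star\|_F\ge\frac{\theta_0}{2\phi}=\frac{\beta^2\lambda}{160\,p^{3/2}}\gtrsim\frac{\sqrt n}{(np)^{5/2}}\cdot\sigma\sqrt{\frac np}. \qquad∎$$
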